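# Oblivious histograms for monotone distributions over general partial orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotone distribution on a total order can be learned, and compared with other monotone distributions, by merging the domain into a few bins fixed in advance. We ask whether an arbitrary partial order can offer a learner much more than this. We show that every finite poset has a random partition, drawn before any sample is seen, whose histogram from $m$ samples has worst-case $L_1$ error within a factor $O(\log m)$ of that of the best learning algorithm. This bound does not depend on the size or shape of the poset, and we construct posets on which it is attained. In contrast, bins that are chains or intervals can lose a factor polynomial in $m$. As an application, on every poset, identity testing of monotone distributions costs the square root of learning, and closeness testing costs at most the two-thirds power, up to a logarithmic change in the accuracy $\epsilon$ and factors polynomial in $1/\epsilon$.

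## 1 Introduction

Let $P=(V,\preceq)$ be a poset on $n$ elements. A function $p$ on $V$ is *monotone* if $p(x)\le p(y)$ whenever $x\preceq y$. We consider algorithms that know $P$ and receive independent samples from an unknown monotone distribution.

Bhattacharyya, Fischer, Rubinfeld and Valiant [BFRV10] began the study of such distributions over general posets, partly because a promise of monotonicity makes other problems cheaper. Their monotonicity tester cuts the poset into chains and builds a histogram on each chain. They observe that this can be wasteful, which raises a question. Is the waste due to the choice of chains, or to the use of histograms at all?

On a total order, one fixed partition serves every monotone distribution, so the promise amounts to a reduction in the size of the domain. A general poset has no evident bins, and a learner might profit from the order in ways that no binning captures. We determine, up to a constant factor, how large that profit can be.

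### 1.1 Previous Work

Birgé [Bir87] showed that a histogram with geometrically growing bins learns monotone densities on an interval at the optimal rate. Daskalakis et al. [DDS+13] used a discrete version to reduce testing problems for monotone distributions on a chain to unrestricted problems on a small domain, improving on [BKR04]. Product partitions play the same role on boxes and grids of fixed dimension [BD03, ADK15]. All of these constructions use the coordinates of the domain.

On the Boolean cube, testing identity of monotone distributions needs exponentially many samples [RS09], and a learner with sublinear sample complexity is given in [RV20]. For general posets, [BFRV10, AGP+19] study the testing of monotonicity itself. The regression analogue of learning is treated in [HWCS19, DZ20], where nearly matching rates are obtained on lattices. We know of no earlier comparison between oblivious histograms and optimal learners of distributions that covers all posets.

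Gerber and Polyanskiy [GP24] noticed that identity testing costs about the square root of learning in several standard models. Jia and Polyanskiy [JP25] study this relation in the Gaussian sequence model. There it holds for convex classes that are orthosymmetric and quadratically convex, and it fails for general convex classes. Monotone classes have no such symmetry.

### 1.2 Our Results and Techniques

Write $R_m(P)$ for the least worst-case expected $L_1$ error achievable from $m$ samples. Write $H_m(P)$ for the same quantity when the learner must be a histogram whose bins are drawn in advance.

**Histograms on every poset.** Our main result, Theorem 6, is that
$$R_m(P)\le H_m(P)\le O(\log\min\{m,n\})\cdot R_m(P).$$
The factor is $O(\log m)$ however large the poset is. This matters because the relevant $m$ can be as small as $\operatorname{polylog} n$.

If no random partition is good, the minimax theorem gives a random monotone distribution $p$ that defeats every partition. We consider its mean $\mu$ and the pseudometric $d(x,y)=\mathbf E|p(x)-p(y)|$. On each comparable pair, $\mu$ satisfies monotonicity with slack exactly $d(x,y)$. We use this slack to add many independent bumps to $\mu$, each too faint to detect, and these defeat every learner.

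**Lower bounds.** For every large $m$ there is a poset of size $m^{O(1)}$ with $R_m=O(1/\log m)$ and $H_m=\Omega(1)$ (Theorem 5). Hence
$$\sup_P\ H_m(P)/R_m(P)=\Theta(\log m).$$
Bins that are chains or intervals can lose a factor $\Omega(m^{1/5})$, even if they are chosen after the sample is seen (Claim 4).

**Testing under the promise of monotonicity.** Suppose $m$ samples suffice for learning to error $\epsilon/(C\log m)$. Then identity can be tested with $O(\sqrt m/\epsilon)$ samples, and closeness with $O(m^{2/3}/\epsilon^2)$. Conversely, if $s$ samples suffice for identity testing at distance $\epsilon$, then a histogram from $m\ge\epsilon s^2$ samples has error $O(\epsilon\log m)$. Both directions hold on every poset (Corollary 11).

Several ingredients are adapted from elsewhere. Our clustering follows the facility location algorithm of Mettu and Plaxton [MP03]. The labels that separate the bumps are a Poisson form of similarity hashing [Cha02], used much as the terms of Talagrand's random DNF are used in [Tal96, CWX17]. Comparing a simple estimator with a hardest inscribed box goes back to [DLM90].

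### 1.3 Preliminaries

Throughout, $m,n\ge2$, and all implied constants are absolute. An *up-set* is a set whose indicator is monotone. The parts of a partition $\Pi$ of $V$ are called *bins*. The *flattening* $p^\Pi$ replaces $p$ on each bin by its average there. If $\hat p$ is the empirical distribution of $m$ samples, then $\hat p^\Pi$ is the *histogram*.

**Definition 1** *Let*
$$R_m(P)=\inf_{T}\sup_p \mathbf E\|T-p\|_1,\qquad H_m(P)=\inf_{\Pi}\sup_p\mathbf E\|\hat p^\Pi-p\|_1 .$$
*Here $p$ ranges over monotone distributions, $T$ over all $\mathbb R^V$-valued estimators that use $m$ samples, and $\Pi$ over random partitions independent of the samples.*

**Definition 2** *Identity is* $\epsilon$-testable *on $P$ with $s$ samples if, for every monotone distribution $q$, some algorithm given $s$ samples of a monotone $p$ distinguishes $p=q$ from $\|p-q\|_1\ge\epsilon$ with probability at least $2/3$. Closeness is the same problem with $q$ also unknown and sampled.*

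For every set $B$,
$$\mathbf E|\hat p(B)-p(B)|\le 2\min\{p(B),\sqrt{p(B)/m}\}.\tag{1}$$
So the expected sampling error on $K$ bins is $O(\sqrt{K/m})$. We also use Birgé's partition.

**Theorem 3 ([Bir87, DDS+13])** *For $\eta\in(0,1)$, a chain of $N\ge2$ elements has a partition $\Pi$ into $O(\eta^{-1}\log N)$ intervals such that $\|p-p^\Pi\|_1\le\eta$ for every nonnegative monotone $p$ of total mass at most $1$.*

## 2 Lower Bounds

For a poset $Q$ on $N$ elements, let $Q^+$ be obtained by placing a chain of $N$ new elements above all of $Q$. A monotone distribution $p$ on $Q^+$ is at most $1/N$ on $Q$. Its restriction to $Q$ is therefore $\int_0^{1/N}\mathbf 1_{U_\theta}\,d\theta$, where each $U_\theta$ is an up-set of $Q$.

Given a partition of $Q^+$, call a bin *small* if it has at most $N/(100m)$ elements, and let $Z$ be the union of the small bins. The small bins that receive a sample cover at most $N/100$ elements, and the histogram vanishes on the rest of $Z$. Thus, if $p$ is uniform on a set $U$, then for every outcome of the sample,
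$$\|\hat p^\Pi-p\|_1\ge\frac{|U\cap Z|-N/100}{2N}.\tag{2}$$

### 2.1 Bins that are chains or intervals

We first rule out the most obvious bins. The example stacks expanders, as in [Fox06].

**Claim 4** *For every large $m$ there is a poset with $H_m=O(m^{-1/5})$ on which the following holds. If each bin has a lower bound in the poset, as chains and intervals do, then the histogram of $m$ uniform samples has error at least $1/3$. The bins may depend on the samples.*

**Proof** Put $\ell=\lceil m^{1/5}\rceil$, $D=2\ell^2$ and $w=1000mD^\ell$. Consider a union of $D$ random perfect matchings between two sets of size $w$. Two fixed subsets of size at least $w/\ell$, one on each side, span no edge with probability at most $e^{-Dw/\ell^2}<4^{-w}$. So some such graph joins every such pair of subsets.

Let $Q$ have $\ell$ layers of size $w$, with the order generated by a copy of this graph directed from each layer to the next. We use $Q^+$, so that $N=\ell w$.

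If an up-set has density at least $1/\ell$ in one layer, it has density above $1-1/\ell$ in every later layer. So in all layers but one, its density is within $1/\ell$ of $0$ or $1$. Flattening its indicator on the layers therefore changes it by at most $3w$ in $L_1$. Integrating over $\theta$, flattening a monotone distribution on the layers costs at most $3/\ell$. On the top chain use Theorem 3 with $\eta=1/\ell$. There are $O(\ell^2\log m)$ bins in all, so $H_m=O(1/\ell)$.

On the other hand, a bin with a lower bound contains at most $D^\ell$ elements of $Q$. At most $200m$ bins are not small, and these cover at most $N/5$ elements of $Q$. Hence $|Z|\ge4N/5$, and (2) finishes the proof. ■

### 2.2 Arbitrary bins

**Theorem 5** *For every large $m$ there is a poset $P$ with $m\le n\le m^{O(1)}$ such that $R_m(P)=O(1/\log m)$ and $H_m(P)=\Omega(1)$.*

**Proof** We reweight the Boolean cube so that all levels have the same size. Let $k=\lceil4\log_2m\rceil$ and $t=\operatorname{lcm}(1,\dots,k)$. Then $t=2^{O(k)}$, and every $\binom kj$ divides $t$. The poset $Q$ has $t/\binom k{|u|}$ copies of each $u\subseteq[k]$, and a copy of $u$ lies strictly below a copy of $v$ exactly when $u\subsetneq v$. Thus $N=(k+1)t$. We take $P=Q^+$.

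A uniform element of $Q$ is a copy of a set with law $\nu=\int_0^1\nu_\beta\,d\beta$, where $\nu_\beta$ is the $\beta$-biased product measure.

*The learner.* We use low-degree approximation, as in [BT96]. Given an up-set $U$ of $Q$, let $g(u)=1$ if $U$ contains a copy of $u$, and $g(u)=0$ otherwise. Then $g$ is monotone. It agrees with $\mathbf 1_U$ except on copies of minimal sets of $g^{-1}(1)$. These sets form an antichain, which has $\nu$-measure at most $1/(k+1)$ by the LYM inequality.

Let $I_\beta$ be the expected number of pivotal coordinates of $g$ under $\nu_\beta$. The Margulis–Russo formula and the biased Fourier expansion [OD14, Section 8.4] give
$$\int_0^1I_\beta\,d\beta\le1,\qquad \sum_S|S|\,\hat g_\beta(S)^2=\beta(1-\beta)I_\beta.$$
Truncate the expansion at degree $\lfloor k/100\rfloor$ and round at $1/2$. This gives a polynomial threshold function that differs from $g$ with $\nu_\beta$-probability at most $100I_\beta/k$.

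Now choose, separately on each level, a threshold function of this degree with the fewest disagreements with $g$ on that level. Each $\nu_\beta$ is uniform within levels, so the combined function has $\nu_\beta$-error at most $100I_\beta/k$ for all $\beta$ at once. Its $\nu$-error is at most $100/k$.

Threshold functions of this degree have VC dimension at most $\sum_{j\le k/100}\binom kj\le2^{0.09k}$. By Sauer's lemma, there are at most $2^{(k+1)^22^{0.09k}}$ combined functions. We have shown that every up-set of $Q$ differs from one of them on at most $101N/k$ elements.

Given a monotone distribution $p$, round $p|_Q$ down to multiples of $1/(kN)$, at cost at most $1/k$. The result is $1/(kN)$ times a sum of $k$ indicators of up-sets. So $p|_Q$ is within $102/k$ of a fixed set $\mathcal N$ of vectors with $\log|\mathcal N|\le2^{k/10}$.

The minimum distance estimate [Yat85] has expected error at most three times the distance to $\mathcal N$, plus $O(\sqrt{\log|\mathcal N|/m})$. (It chooses $f\in\mathcal N$ to minimize $\max_s|\langle s,f-\hat p|_Q\rangle|$, where $s$ ranges over the sign patterns of differences of members of $\mathcal N$. The members need not be normalized.) Its error here is $O(1/k)$. On the top chain, Theorem 3 with $\eta=1/k$ also gives error $O(1/k)$.

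*The histograms.* For $i\in[k]$, let $U_i$ consist of the top chain and all copies of sets containing $i$. The uniform distribution $p_i$ on $U_i$ is monotone. It suffices to show that every fixed partition has expected error $\Omega(1)$ on average over $i$.

Call a copy of $u$ *central* if $k/4\le|u|\le3k/4$. There are at least $0.4N$ central elements. Call a bin *rich* if it is not small and at least a twentieth of its elements are central. Bins that are neither small nor rich contain at most $0.1N$ central elements. So one of two cases holds.

In the first case, small bins contain at least $0.2N$ central elements. Then $|U_i\cap Z|\ge N/20$ on average, and (2) gives average error at least $1/50$.

In the second case, rich bins contain at least $0.1N$ central elements. The number of central elements within Hamming distance $k/10$ of a given one is at most
$$2^{0.47k}\cdot t\Big/\binom{k}{\lceil k/4\rceil}\le2^{-0.33k}N .$$
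A rich bin $B$ has $b\ge N/(2000m)\ge2^{-k/4}N/2000$ central elements. So at least half of their $b^2$ ordered pairs differ in more than $k/10$ coordinates. It follows that, on average over $i$,
$$|B\cap U_i|\,|B\setminus U_i|\ge b^2/40\ge b|B|/800 .$$
The expected mass that the histogram places outside $U_i$ is
$$\sum_B\frac{|B\cap U_i|\,|B\setminus U_i|}{|B|\,|U_i|}.$$
Its average over $i$ is at least $1/16000$. ■

## 3 Histograms via metric clustering

**Theorem 6** *For every poset $P$ on $n$ elements and every $m$,*
$$H_m(P)\le O(\log\min\{m,n\})\cdot R_m(P).$$
*The bound is achieved by a random partition with at most $m$ bins.*

**Proof** Put $M=\min\{m,n\}$. Fix a maximal element $z$ and let $V_0=V\setminus\{z\}$. As in [BFRV10, Lemma 12], $z$ will absorb leftover mass. We consider only partitions that have at most $m$ bins, one of which is $\{z\}$. Define
$$\operatorname{cost}(\Pi,p)=\|p-p^\Pi\|_1+\sum_{B\in\Pi,\ B\ne\{z\}}\min\{p(B),\sqrt{p(B)/m}\}.$$
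The sampling error at $z$ is at most the sum of the sampling errors of the other bins. So (1) gives $\mathbf E\|\hat p^\Pi-p\|_1\le4\operatorname{cost}(\Pi,p)$.

Let $\Lambda$ be the minimum over random partitions of $\max_p\mathbf E_\Pi\operatorname{cost}(\Pi,p)$. Then $H_m(P)\le4\Lambda$. There are finitely many partitions, and the cost is continuous on the compact set of monotone distributions. By the minimax theorem and Carathéodory's theorem, there is a finitely supported prior $\pi$ on monotone distributions such that
$$\mathbf E_{p\sim\pi}\operatorname{cost}(\Pi,p)\ge\Lambda\quad\text{for every }\Pi.\tag{3}$$

Introduce an auxiliary point $o$, with $p(o)=0$ for all $p$. On $V_0\cup\{o\}$ define
$$\mu(x)=\mathbf E_\pi\, p(x),\qquad d(x,y)=\mathbf E_\pi|p(x)-p(y)|.$$
Then $d$ is a pseudometric, $d(x,o)=\mu(x)$, and $\mu$ is $1$-Lipschitz. Since every $p$ in the prior is monotone,
$$d(x,y)=\mu(y)-\mu(x)\quad\text{whenever }x\preceq y.\tag{4}$$

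For nonempty $S\subseteq V_0$ and $x\in V_0$, put
$$v(S)=\frac{\sqrt{\mu(S)/m}}{|S|},\qquad \rho(x)=\min_S\Big(\max_{y\in S}d(x,y)+v(S)\Big),\qquad\alpha(x)=\min\{\rho(x),\mu(x)\}.$$
Informally, $\rho(x)$ is the error of estimating $p(x)$ by the best local average, and $\mu(x)$ is the error of estimating it by zero. Both $\rho$ and $\alpha$ are minima of $1$-Lipschitz functions, so they are $1$-Lipschitz.

Let $A=\sum_{x\in V_0}\alpha(x)$. We show that some partition has average cost $O(A)$, and that every learner has error $\Omega(A/\log M)$.

**Lemma 7** *We have $\Lambda\le26A$. Moreover, there is a set $\mathcal C\subseteq V_0\cup\{o\}$ of at most $M$ points such that every $x\in V_0$ is within distance $8\alpha(x)$ of $\mathcal C$.*

**Proof** Let $S_x$ attain the minimum defining $\rho(x)$. Call $x$ *dense* if $\rho(x)<\mu(x)/8$. Process the dense elements in nondecreasing order of $\rho$. If $S_x$ meets $S_c$ for some center $c$ chosen earlier, set $c(x)=c$. Otherwise make $x$ a center and set $c(x)=x$. For elements that are not dense, set $c(x)=o$. Let $\mathcal C$ consist of the centers and $o$.

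The sets $S_c$ of the centers are disjoint. For a dense $x$ with $c=c(x)$, the triangle inequality gives
$$v(S_c)\le\rho(c)\le\rho(x)=\alpha(x),\qquad d(x,c)\le2\rho(x),\qquad \mu(y)\ge\mu(x)/2\ \text{ for all }y\in S_c.\tag{5}$$
The last bound holds because $d(x,y)\le3\rho(x)$. If $x$ is not dense, then $d(x,o)=\mu(x)\le8\alpha(x)$. So $d(x,c(x))\le8\alpha(x)$ in all cases.

For a center $c$,
$$\sqrt{\mu(S_c)/m}=|S_c|\,v(S_c)\le|S_c|\,\mu(c)/8\le\mu(S_c)/4.$$
As $\mu(S_c)>0$, this gives $\mu(S_c)\ge16/m$. Hence there are at most $m/16$ centers, and $|\mathcal C|\le M$. Let $\Pi$ consist of $\{z\}$ and the nonempty sets $B_c=\{x:c(x)=c\}$ for $c\in\mathcal C$. It has at most $m$ bins.

On a bin, the $L_1$ distance from $p$ to its average is at most twice its distance to any constant. Using the constant $p(c)$ on $B_c$, we get
$$\mathbf E_\pi\|p-p^\Pi\|_1\le2\sum_xd(x,c(x))\le16A.$$

The bin $B_o$ contributes at most $\mu(B_o)\le8A$ to the expectation of the second term of the cost. By Jensen's inequality and the AM–GM inequality, a center $c$ contributes at most
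$$\sqrt{\mu(B_c)/m}\le\frac12|S_c|\,v(S_c)+\frac12\sum_{x\in B_c}\frac{\mu(x)}{\sqrt{m\,\mu(S_c)}}.$$
For $y\in S_c$ we have $\rho(y)\ge\rho(c)-d(c,y)\ge v(S_c)$, and also $\mu(y)\ge\mu(c)/2\ge v(S_c)$. Thus $\alpha(y)\ge v(S_c)$. Since the $S_c$ are disjoint, the first terms add up to at most $A/2$.

For $x\in B_c$, (5) gives $\mu(x)\le2\mu(S_c)/|S_c|$. So the fraction indexed by $x$ is at most $2v(S_c)\le2\alpha(x)$, and the second terms add up to at most $A$. The expected cost is therefore at most $26A$, and (3) applies. ■

The hard families for learning have the following form.

**Definition 8** *A* box *consists of nonnegative functions $f,\varphi_1,\dots,\varphi_K$ on $V_0$, where the $\varphi_b$ have disjoint supports, such that:*

1. *For every $\sigma\in\{\pm1\}^K$, the function $f_\sigma=f+\sum_b\sigma_b\varphi_b$ is nonnegative and monotone, and has total mass at most $1/2$.*
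2. *For every $b$, the quantity $\chi_b=\sum_{x:\varphi_b(x)>0}\varphi_b(x)^2/f(x)$ is at most $1/(12m)$.*

*The* size *of the box is $\sum_b\|\varphi_b\|_1$.*

Condition 1 implies $\varphi_b\le f$. By convexity it extends to all $\sigma\in[-1,1]^K$. In particular, a box can be shrunk to any smaller size by scaling the $\varphi_b$.

**Lemma 9** *There is a box of size $\Omega(A/\log M)$.*

**Proof** Call a function $g$ on $V_0$ *$\kappa$-tame* if $g+\kappa\mu$ is monotone. By (4), this means that $g(x)-g(y)\le\kappa\,d(x,y)$ whenever $x\preceq y$. So $\kappa$-Lipschitz functions are $\kappa$-tame. Minima and maxima of $\kappa$-tame functions are also $\kappa$-tame. Put $L=6\ln M$, which exceeds $4$. The construction has five steps.

**1. Scales.** For $r$ an integer power of $2$, let $X_r=\{x:r\le\alpha(x)<2r\}$. By fixing the exponent modulo $3$, choose a finite set $\mathcal R$ of scales, any two differing by a factor of at least $8$, such that
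$$\sum_{r\in\mathcal R}\sum_{x\in X_r}\alpha(x)\ge A/3.$$
Define
$$\tau_r(x)=\max\big\{0,\ \min\{\alpha(x)-r/2,\ 5r/2-\alpha(x)\}\big\}.$$
This function is $1$-Lipschitz, is at most $\mu$, and is at least $r/2$ on $X_r$. The functions $\tau_r$ for $r\in\mathcal R$ have disjoint supports.

**2. Labels.** Give $\operatorname{supp}(\pi)\times(0,1]$ the product $\lambda$ of $\pi$ and Lebesgue measure, and let $E_x=\{(p,\theta):\theta\le p(x)\}$. Then $\lambda(E_x)=\mu(x)$ and $\lambda(E_x\triangle E_y)=d(x,y)$. Also $E_x\subseteq E_y$ whenever $x\preceq y$.

Fix $r\in\mathcal R$, which we partly suppress from the notation, and put $h=r/L$. Draw a Poisson process $Y$ of intensity $\lambda/h$. The *label* of $x$ is the finite set $Y_x=Y\cap E_x$.

For any assignment $\sigma$ of signs to labels, the function $h|Y_x|+\frac h2\sigma(Y_x)$ is monotone in $x$. Indeed, if $x\preceq y$, then either the two labels are equal or $|Y_y|\ge|Y_x|+1$.

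**3. Combining the scales.** The fluctuations of $h|Y_x|$ may be much larger than $r$, so we subtract a Lipschitz approximation to them. Put
$$G(x)=h|Y_x|-\mu(x),\qquad \bar G(x)=\min_{c\in\mathcal C}\big(G(c)+d(x,c)\big),$$
$$\Delta_\sigma(x)=G(x)-\bar G(x)+\tfrac h2\sigma(Y_x).$$
Since $\mu$ and $\bar G$ are $1$-Lipschitz, $\Delta_\sigma$ is $2$-tame. Therefore
$$W_{r,\sigma}=\max\{-70\tau_r,\ \min\{\Delta_\sigma,\ 70\tau_r\}\}$$
is $70$-tame. It vanishes outside the support of $\tau_r$.

Do this for each $r\in\mathcal R$, with separate signs for each scale. On any pair $x\preceq y$, at most two of the functions $W_{r,\sigma}$ are nonzero, so their sum is $140$-tame. Hence, for every choice of signs,
$$F_\sigma=140\mu+\sum_{r\in\mathcal R}W_{r,\sigma}$$
is monotone and satisfies $70\mu\le F_\sigma\le210\mu$.

A *block* $b$ is the set of elements in the support of one $\tau_r$ that have a given label at scale $r$. The blocks are disjoint, and on each block $F_\sigma$ depends only on that block's sign. So we can write
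$$F_\sigma=F+\sum_b\sigma_b\psi_b,$$
where $F\ge70\mu$, the function $\psi_b$ is supported on $b$, and $0\le\psi_b\le h/2$.

**4. Good elements.** For $r\in\mathcal R$, call $x\in X_r$ *good* if both of the following hold at scale $r$:

(i) $|G(x)-G(c)|\le d(x,c)+r$ for all $c\in\mathcal C$.

(ii) The elements $y\in V_0$ with $Y_y=Y_x$ and $d(x,y)>r/2$ have total $\mu$-mass at most $1/m$.

The variable $(G(x)-G(c))/h$ is a difference of two independent centered Poisson variables whose parameters sum to $d(x,c)/h$. Since $e-2<1$ and $e^{-1}<1$,
$$\mathbf E\exp\big(\pm(G(x)-G(c))/h\big)\le\exp\big(d(x,c)/h\big).$$
By Markov's inequality and a union bound over $\mathcal C$, condition (i) fails with probability at most $2Me^{-L}$.

If $d(x,y)>r/2$, then $\Pr[Y_y=Y_x]=e^{-d(x,y)/h}\le e^{-L/2}$. So (ii) fails with probability at most $me^{-L/2}$ by Markov's inequality, and at most $ne^{-L/2}$ by a union bound.

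The total failure probability is at most $2M^{-5}+M^{-2}<1/2$. We may thus fix the Poisson processes so that $\sum_{x\text{ good}}\alpha(x)\ge A/6$.

**5. The bump at a good element.** Let $x\in X_r$ be good, and let $b$ be its block. By Lemma 7, some $c\in\mathcal C$ is within $16r$ of $x$. Together with (i), this gives
$$G(x)-r\le\bar G(x)\le G(x)+33r.$$
Thus $|\Delta_\sigma(x)|\le35r\le70\tau_r(x)$ for both signs, and no truncation occurs at $x$. Consequently
$$\psi_b(x)=h/2\ge\alpha(x)/(4L).\tag{6}$$

It remains to show that the bump is faint. Let $S=\{y\in V_0:d(x,y)\le r/2\}$. As $r\le\mu(x)$, the values of $\mu$ on $S$ lie between $\mu(x)/2$ and $3\mu(x)/2$. The definition of $\rho$ gives $r\le\rho(x)\le r/2+v(S)$, so
$$\frac{r^2}4\le v(S)^2\le\frac{3\mu(x)}{2m|S|}.$$
It follows that
$$\sum_{y\in b\cap S}\frac{\psi_b(y)^2}{\mu(y)}\le\frac{|S|\,r^2}{2L^2\mu(x)}\le\frac3{L^2m}\le\frac1m.$$
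Every $y\in b$ has $\psi_b(y)\le r/2<\alpha(y)\le\mu(y)$. So by (ii), the same sum over $b\setminus S$ is also at most $1/m$. Since $F\ge70\mu$, we obtain $\sum_{y\in b}\psi_b(y)^2/F(y)\le1/(35m)$.

Now take $f=F/420$, and take $\varphi_b=\psi_b/420$ for the blocks that contain a good element. Omitting the other blocks amounts to averaging over their signs, which preserves condition 1 of Definition 8. We have just verified condition 2. By (6), the size of this box is at least $A/(10080L)$. ■

The next lemma applies the standard methods of [Ass83] and [Pan08] to a box.

**Lemma 10** *If there is a box of size $\delta>0$, then $R_m(P)\ge\delta/2$, and identity is not $\delta$-testable with $s\le\sqrt{m/\delta}$ samples.*

**Proof** Extend $f_\sigma$ to a distribution $p_\sigma$ by giving the remaining mass to $z$. That mass is at least $1/2$ and $z$ is maximal, so $p_\sigma$ is monotone. Extend $f$ to $q$ in the same way. Put $w_b=\|\varphi_b\|_1$. We have $\chi_b\le w_b$, and by Cauchy–Schwarz,
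$$w_b^2\le\chi_b\,f(\operatorname{supp}\varphi_b)\le\chi_b/2.\tag{7}$$

Suppose $\sigma$ and $\sigma'$ differ only at $b$. The sum $\sum_x(\sqrt{p_\sigma(x)}-\sqrt{p_{\sigma'}(x)})^2$ receives at most $2\chi_b$ from the support of $\varphi_b$, and at most $2w_b^2\le\chi_b$ from $z$. So the laws of $m$ samples from the two distributions have total variation distance at most $\sqrt{3m\chi_b}\le1/2$.

On the support of $\varphi_b$ the two distributions are $2w_b$ apart. Any estimator therefore has expected error at least $w_b/2$ there, on average over the two. Averaging over $\sigma$ and summing over $b$ gives $R_m(P)\ge\delta/2$.

For testing, note that $\|p_\sigma-q\|_1\ge\delta$ for all $\sigma\in\{\pm1\}^K$. Let $\xi$ be the $\chi^2$-divergence of the uniform mixture of the $p_\sigma^{\otimes s}$ from $q^{\otimes s}$. For independent uniform $\sigma,\sigma'$,
$$1+\xi=\mathbf E(1+\sigma^{\mathsf T}J\sigma')^s\le\mathbf E\exp(s\,\sigma^{\mathsf T}J\sigma'),\qquad J=\operatorname{diag}(\chi_b)+\frac{ww^{\mathsf T}}{q(z)}.$$
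By (7), the second summand of $J$ has Frobenius norm at most $2\sum_bw_b^2\le\max_b\chi_b$. Hence
$$\|sJ\|_F^2\le4s^2\sum_b\chi_b^2\le\frac{s^2\delta}{3m}\le\frac13.$$
Because $\cosh u\le e^{u^2/2}$, replacing first $\sigma$ and then $\sigma'$ by standard Gaussian vectors can only increase the exponential moment. If $\gamma_i$ are the eigenvalues of $sJ$, this gives
$$1+\xi\le\prod_i(1-\gamma_i^2)^{-1/2}\le\sqrt{3/2}.$$
The total variation distance between the mixture and $q^{\otimes s}$ is at most $\sqrt\xi/2<1/3$, so no tester exists. ■

Lemmas 7 and 9 together show that
$$\text{there is a box of size }\Omega(\Lambda/\log M).\tag{8}$$
By Lemma 10, $\Lambda=O(\log M)\,R_m(P)$. Since $H_m(P)\le4\Lambda$, Theorem 6 follows. ■

### 3.1 Applications to testing

We use two results for unrestricted distributions. Closeness on $K$ points is $\epsilon$-testable with $O(K^{2/3}/\epsilon^{4/3}+\sqrt K/\epsilon^2)$ samples [CDVV14]. Identity to a known $q$ is $\epsilon$-testable with $O(\|q\|_{2/3}/\epsilon^2)$ samples [VV17]. By Hölder's inequality, $\|q\|_{2/3}\le\sum_i\sqrt{q(i)}$.

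**Corollary 11** *There is a constant $C$ such that the following hold for every poset $P$, every $m$ and every $\epsilon\in(0,1)$.*

1. *If $R_m(P)\le\epsilon/(C\log m)$, then identity is $\epsilon$-testable on $P$ with $O(\sqrt m/\epsilon)$ samples, and closeness with $O(m^{2/3}/\epsilon^2)$ samples.*
2. *If identity is $\epsilon$-testable on $P$ with $s$ samples and $m\ge\epsilon s^2$, then $R_m(P)\le H_m(P)\le C\epsilon\log m$.*

**Proof** For part 1, choose $C$ so that the proof of Theorem 6 gives $\Lambda\le\epsilon/1000$. Draw $\Pi$ from the optimal random partition and replace each sample by its bin. By Markov's inequality, with probability at least $0.96$ both $p$ and $q$ have cost at most $\epsilon/20$. Assume this event. Binning preserves equality, and it reduces the distance between $p$ and $q$ by at most $\epsilon/10$. There are at most $m$ bins, so the tester of [CDVV14], amplified to success probability $0.9$, settles closeness.

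For identity, also merge all bins other than $\{z\}$ whose $q$-mass is below $1/m$. Their total $q$-mass is at most $\epsilon/20$, so the distance drops by at most a further $\epsilon/10$. The resulting known distribution $\bar q$ satisfies $\sum_i\sqrt{\bar q(i)}\le2+\epsilon\sqrt m/20$. The amplified tester of [VV17] then needs $O(1/\epsilon^2+\sqrt m/\epsilon)$ samples. If $\operatorname{cost}(\Pi,q)>\epsilon/20$, which the algorithm can check, it answers arbitrarily.

The term $1/\epsilon^2$ can be dropped. Take $f$ constant on $V_0$ with mass $1/4$, and the single bump $\varphi_1=f/\sqrt{3m}$. This is a box, so Lemma 10 gives $\epsilon\ge R_m(P)=\Omega(1/\sqrt m)$.

For part 2, we have $s\le\sqrt{m/\epsilon}$. By Lemma 10 there is no box of size $\epsilon$, and hence none of larger size. Now (8) gives $\Lambda=O(\epsilon\log m)$. ■

### 3.2 About the optimality of the bounds

Theorem 5 shows that the factor in Theorem 6 is optimal, whether it is measured in terms of $m$ or of $n$. The exponents $1/2$ and $2/3$ of $m$ in Corollary 11 cannot be lowered, because every distribution on an antichain is monotone and the lower bounds of [Pan08, Val08] apply there. We do not know whether the logarithmic change of accuracy in that corollary is necessary.

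Our partition comes from the minimax theorem, and we make no claim about the time needed to find it. Unlike Birgé's partition, it is random. Averaging the histogram over it gives a deterministic estimator, linear in $\hat p$, that satisfies the same bound by convexity. Whether a single fixed partition always achieves the factor $O(\log m)$ is left open.
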